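\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Convergence of simultaneous distributed-boundary parabolic optimal control problems up to an exact terminal constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study heat conduction in a bounded $C^2$ domain with heat transfer coefficient $\alpha$ on a measurable portion $\Gamma_1$ of the boundary. Tarzia, Bollo and Gariboldi proved that the optimal internal energy and heat flux of a tracking problem converge, as $\alpha\to\infty$, to those of the problem with prescribed temperature on $\Gamma_1$. We extend their theorem to localized controls and to costs which penalize, with a weight $\kappa\in[0,\infty]$, the distance from the final temperature to the steady one. The value $\kappa=\infty$ is an exact constraint. If the energy acts on an open set, or the flux on an open piece of the boundary disjoint from $\Gamma_1$, then the optimal controls, the system states and, away from the final time, the adjoint states converge uniformly in $\kappa$. The error in the controls is $O(|\log\delta_\alpha|^{-1/2})$, where $\delta_\alpha\to0$ is a constant of the stationary problem. For a Lipschitz interface this gives $O((\log\alpha)^{-1/2})$. A one-dimensional example, in which the flux also acts on $\Gamma_1$, attains this order.
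\end{abstract}

\textbf{Mathematics Subject Classification:} Primary: 49J20; Secondary: 35K05, 49K40, 93B05.

\textbf{Keywords:} Optimal control, Mixed boundary conditions, Terminal constraint, Null controllability, Order of convergence.

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded domain with boundary $\Gamma$ of class $C^2$. We split $\Gamma$ into disjoint measurable sets $\Gamma_1,\Gamma_2$ with $|\Gamma_1|>0$, and assume nothing about their interface. For $T>0$ and $\alpha\ge1$, the systems $S$ and $S_\alpha$ on $(0,T)$ are
\begin{gather}
\frac{\partial u}{\partial t}-\Delta u=g,\qquad u\big|_{\Gamma_1}=b,\qquad -\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,\qquad u(0)=v_b,\label{S}\\
\frac{\partial u}{\partial t}-\Delta u=g,\quad -\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha(u-b)+q,\quad -\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,\quad u(0)=v_b.\label{Sa}
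\end{gather}
Here $v_b\in H^1(\Omega)$ and $b=v_b|_{\Gamma_1}$. The internal energy $g$ vanishes outside a measurable set $\omega\subset\Omega$, and the heat flux $q$ vanishes outside a measurable set $\sigma\subset\Gamma$. If $\sigma\subset\Gamma_2$, the condition on $\Gamma_1$ in (\ref{Sa}) is the usual Newton law. We give the index $\alpha=\infty$ to the system $S$.

For the variational formulations we put
\[
H=L^2(\Omega),\quad V=H^1(\Omega),\quad V_0=\{v\in V: v=0\text{ a.e. on }\Gamma_1\},\quad \HH=L^2(0,T;H),
\]
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv\,d\gamma .
\]
Let $V_\alpha=V$ for $1\le\alpha<\infty$, $V_\infty=V_0$, $a_\infty=a$ and $|v|_\alpha=a_\alpha(v,v)^{1/2}$. Given $M_1,M_2>0$, the space $U=L^2(\omega)\times L^2(\sigma)$ of controls $c=(g,q)$ has the norm $\|c\|_U^2=M_1\|g\|_{L^2(\omega)}^2+M_2\|q\|_{L^2(\sigma)}^2$, and $\UU=L^2(0,T;U)$. The control operator $B:U\to V'$ and its adjoint are
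\[
\langle Bc,v\rangle=\int_\omega gv\,dx-\int_\sigma qv\,d\gamma,\qquad B^*v=\Big(\frac{v|_\omega}{M_1},-\frac{v|_\sigma}{M_2}\Big).
\]
We denote by $Y_\alpha(y_0,\ell)$ the solution $y\in L^2(V_\alpha)$, $\dot y\in L^2(V_\alpha')$, of
\[
\langle\dot y,v\rangle+a_\alpha(y,v)=\langle\ell,v\rangle\quad\forall v\in V_\alpha,\qquad y(0)=y_0 .
\]
Let $w_\alpha$ be the steady temperature without controls. Thus $a_\alpha(w_\alpha,v)=\alpha\int_{\Gamma_1}bv\,d\gamma$ on $V$ for $\alpha<\infty$, while $w_\infty\in v_b+V_0$ and $a(w_\infty,v)=0$ on $V_0$. If $b$ is constant, then $w_\alpha=b$ for all $\alpha$. The solution of (\ref{S}) or (\ref{Sa}) is
\[
u_\alpha[c]=w_\alpha+y_\alpha[c],\qquad y_\alpha[c]=Y_\alpha(v_b-w_\alpha,Bc).
\]

Given $z_d\in\HH$, $M_0\ge0$ and $\kappa\in[0,\infty]$, the optimal control problem $P_{\alpha\kappa}$ is to minimize over $\UU$ the functional
\begin{equation}\label{J}
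J_{\alpha\kappa}(c)=\frac{M_0}2\|u_\alpha[c]-z_d\|_\HH^2+\frac12\|c\|_\UU^2+\frac\kappa2\|u_\alpha[c](T)-w_\alpha\|_H^2 .
\end{equation}
For $\kappa=\infty$ the last term is $0$ if $u_\alpha[c](T)=w_\alpha$, and $+\infty$ otherwise. We write $c_{\alpha\kappa}$, $u_{\alpha\kappa}$, $p_{\alpha\kappa}$ and $j_{\alpha\kappa}$ for the optimal control, state, adjoint state and cost. Our hypothesis on the supports is
\begin{itemize}
\item[(H)] $\omega$ has an interior point, or $\sigma\cap\Gamma_2$ contains a nonempty relatively open subset of $\Gamma$.
\end{itemize}

In \cite[Theorem 4.2]{TBG}, Tarzia, Bollo and Gariboldi treat the case $\kappa=0$, $M_0=1$, $\omega=\Omega$, $\sigma=\Gamma_2$. They prove strong convergence of the controls, states and adjoint states as $\alpha\to\infty$, without a rate. The same limit is studied in \cite{MT} for distributed controls, in \cite{BGT} for boundary controls and in \cite{GT} for elliptic systems. The explicit elliptic solutions of \cite{BoGT} converge with order $1/\alpha$. Rates for the Robin approximation of the state equation are given in \cite{CD,BFR}, and the limit $\kappa\to\infty$ for a fixed heat equation is considered in \cite{K}. We know of no result on the limit $\alpha\to\infty$ under an exact terminal constraint. The compactness argument of \cite{TBG} does not apply there: it tests the problem for $\alpha$ with a control of the limit problem, and such a control is in general not admissible.

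Our main result, Theorem \ref{main}, states that under (H) the convergence holds uniformly in $\kappa\in[0,\infty]$, with the adjoint states taken on $[0,T']$, $T'<T$. In particular
\[
\sup_{0\le\kappa\le\infty}\|c_{\alpha\kappa}-c_{\infty\kappa}\|_\UU\le\frac{C\,(\|v_b\|_V+\|z_d\|_\HH)}{\sqrt{\log(2+1/\delta_\alpha)}},
\]
where $\delta_\alpha\to0$ is defined in (\ref{delta}). For bounded $\kappa$ the estimate is algebraic in $\delta_\alpha$ and covers all of $[0,T]$, so the theorem of \cite{TBG} is included. Theorem \ref{sharp} shows that the logarithm and its exponent cannot be improved under (H). Its example is one-dimensional, with $M_0=0$ and $\sigma=\Gamma$.

The idea is to modify an optimal control so that it reaches its final state a time $\tau$ earlier. This raises the cost by $O(\tau)$. The time saved is used to cancel the discrepancy between the two systems. For this last step we need null controls of size $e^{C/\tau}$, with $C$ independent of $\alpha$. Null controllability is proved in \cite{FGGP} for Robin conditions, with constants depending on the coefficient, and it is discussed in \cite{CR} for the mixed problem with a smooth interface. We prove the uniform version as an auxiliary result, by adapting the weights of Fursikov and Imanuvilov \cite{FI}. Carleman arguments which do not use the boundary condition go back to work such as \cite{ESS,Bo}.

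Section 2 compares the two systems for a fixed control. Section 3 contains the uniform null controllability and the optimality conditions. The convergence theorem is proved in Section 4. In Section 5 we estimate the dependence on $\kappa$ and give the lower bound.

Unless stated otherwise, constants depend only on $\Omega,\Gamma_1,\omega,\sigma,T,M_0,M_1,M_2$. We put $\NN=\|v_b\|_V+\|z_d\|_\HH$. By homogeneity we assume $\NN\le1$ in the proofs.

\section{Systems $S$ and $S_\alpha$ for a Fixed Control}

Let $A_\alpha$ be the positive self-adjoint operator in $H$ associated with $a_\alpha$, and let
\[
\|y\|_{X(t)}=\|y\|_{C([0,t];H)}+\|y\|_{L^2(0,t;V)}+\|\dot y\|_{L^2(0,t;V_0')},\qquad X=X(T).
\]
We have $\|v\|_V\le C|v|_\alpha$ on $V_\alpha$ for all $\alpha\in[1,\infty]$. Hence the usual energy estimates for $y=Y_\alpha(y_0,\ell)$ hold uniformly in $\alpha$ and $t$:
\begin{align}
\|y\|_{X(t)}&\le C\big(\|y_0\|_H+\|\ell\|_{L^2(V')}\big),\label{E1}\\
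\sup_{[0,t]}|y|_\alpha+\|\dot y\|_{L^2(H)}&\le C\big(|y_0|_\alpha+\|\ell\|_{L^2(H)}\big).\label{E2}
\end{align}
The trace inequality gives
\begin{equation}\label{trace}
\|B^*v\|_U^2\le C\|v\|_H\|v\|_V .
\end{equation}

The space $W=\{v\in V: a(v,\varphi)=0\ \ \forall\varphi\in V_0\}$ is the $a_\alpha$-orthogonal complement of $V_0$ for every finite $\alpha$. We define
\begin{equation}\label{delta}
\delta_\alpha=\sup\{\|v\|_H: v\in W,\ |v|_\alpha\le1\},\qquad \varepsilon_\alpha=\big(\log(2+1/\delta_\alpha)\big)^{-1/2}.
\end{equation}

\begin{lemma}\label{stat}
\begin{enumerate}
\item[i)] $\delta_\alpha$ decreases to $0$ as $\alpha\to\infty$.
\item[ii)] For $\alpha<\infty$ we have $|w_\alpha-w_\infty|_\alpha\le\NN$ and $\|w_\alpha-w_\infty\|_H\le\delta_\alpha\NN$, and $w_\alpha\to w_\infty$ in $V$. Moreover $|v_b-w_\alpha|_\alpha\le C\NN$ for all $\alpha\in[1,\infty]$.
\item[iii)] Suppose that $|\Gamma_1\cap B(x,r)|\ge c_0r^{n-1}$ for $x\in\Gamma_1$ and $r\le1$, with $c_0>0$. Suppose also that $\|\nabla A_\infty^{-1}f\|_{L^p(\Omega)}\le C\|f\|_H$ for some $p>2$. Then $\delta_\alpha\le C\alpha^{1/p-1/2}$.
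\end{enumerate}
\end{lemma}

\begin{proof}
(i) Monotonicity is clear. If $v_\alpha\in W$ and $|v_\alpha|_\alpha\le1$, every weak limit point in $V$ belongs to $W\cap V_0=\{0\}$. Thus $v_\alpha\to0$ in $H$ by compactness.

(ii) The function $r_\alpha=w_\alpha-w_\infty$ satisfies $a_\alpha(r_\alpha,v)=-a(w_\infty,v)$ on $V$. Hence $r_\alpha\in W$ and $|r_\alpha|_\alpha\le\|\nabla w_\infty\|_H\le\|\nabla v_b\|_H$, which gives the three bounds. It follows that $r_\alpha\rightharpoonup0$ in $V$, and so $|r_\alpha|_\alpha^2=-a(w_\infty,r_\alpha)\to0$.

(iii) Let $v\in W$, $|v|_\alpha\le1$, and let $\alpha$ be large. Put $r=1/\alpha$ and $\Omega_r=\{x\in\Omega:\operatorname{dist}(x,\Gamma_1)<r\}$. Cover $\Omega_r$ by balls of radius $2r$ centred on a maximal $r$-separated subset of $\Gamma_1$. The scaled Poincar\'e and trace inequalities on these balls, with the density condition, give
\[
\|v\|_{L^2(\Omega_r)}^2\le C\big(r^2\|\nabla v\|_H^2+r\|v\|_{L^2(\Gamma_1)}^2\big)\le Cr^2 .
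\]
For $\chi=(1-\operatorname{dist}(\cdot,\Gamma_1)/r)_+$ we obtain $\|\nabla(\chi v)\|_H\le C$, and $(1-\chi)v\in V_0$. Let $\psi=A_\infty^{-1}v$. Since $a(\psi,v)=0$ and $|\Omega_r|\le Cr$,
\[
\|v\|_H^2=(v,\chi v)_H-a(\psi,\chi v)\le Cr\|v\|_H+Cr^{1/2-1/p}\|v\|_H .\qedhere
\]
\end{proof}

\begin{remark}\label{lip}
For a Lipschitz interface both assumptions of iii) hold, the second by Gr\"oger's $W^{1,p}$ estimate for mixed problems \cite{Gr}. In that case $\varepsilon_\alpha\le C(\log(1+\alpha))^{-1/2}$.
\end{remark}

The next proof follows the error analysis of Galerkin methods \cite{Th}, with $V_0$ in the role of the discrete space.

\begin{lemma}\label{comp}
Let $1\le\alpha<\infty$.
\begin{enumerate}
\item[i)] If $y_0\in V_0$ and $h\in\HH$, then $\|Y_\alpha(y_0,h)-Y_\infty(y_0,h)\|_X\le C\delta_\alpha(\|y_0\|_V+\|h\|_\HH)$. The same holds on shorter time intervals.
\item[ii)] For $c\in\UU$ we can write $Bc=\ell_1+\ell_2$ with $\|\ell_1\|_\HH\le C\delta_\alpha^{-1/2}\|c\|_\UU$ and $\|\ell_2\|_{L^2(V')}\le C\delta_\alpha^{1/2}\|c\|_\UU$.
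\item[iii)] $\|y_\alpha[c]-y_\infty[c]\|_X\le C\delta_\alpha^{1/2}(\NN+\|c\|_\UU)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $y=Y_\infty(y_0,h)$ and $e=Y_\alpha(y_0,h)-y$. By (\ref{E2}), $\dot y$ and $\dot e$ belong to $\HH$. Write $e=e_0+e_1$ with $e_0(t)\in V_0$ and $e_1(t)\in W$. Then $\|e_1\|_H\le\delta_\alpha|e|_\alpha$, and $a_\alpha(y,e)=a(y,e_0)=(h-\dot y,e_0)_H$. Testing the equation of $y+e$ with $e$, we get
\[
(\dot e,e)_H+|e|_\alpha^2=(h-\dot y,e_1)_H\le\delta_\alpha\|h-\dot y\|_H\,|e|_\alpha .
\]
Integration and (\ref{E2}) bound $e$ in $C([0,T];H)\cap L^2(V)$. The bound for $\dot e$ follows from $(\dot e,v)_H=-a(e,v)$ for $v\in V_0$.

(ii) By (\ref{trace}), $Bc(t)$ has norm at most $C\|c(t)\|_U$ as a functional on $V$ with the scalar product $\delta_\alpha^{-1}(\cdot,\cdot)_H+\delta_\alpha(\cdot,\cdot)_V$. If $\zeta(t)$ is its Riesz representative, take $\ell_1=\delta_\alpha^{-1}\zeta$ and $\ell_2=\delta_\alpha(\zeta,\cdot)_V$.

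(iii) Apply (i) to the data $(v_b-w_\infty,\ell_1)$. The contributions of $\ell_2$ and of the initial value $w_\infty-w_\alpha$ are bounded by (\ref{E1}) and Lemma \ref{stat} ii).
\end{proof}

\section{Null Controllability and the Corresponding Optimal Control Problems}

We begin with an observability inequality. Its proof uses the boundary condition only through the dissipation inequality
\begin{equation}\label{diss}
\frac12\frac d{dt}\|\varphi\|_H^2+\|\nabla\varphi\|_H^2\le0 .
\end{equation}
The Carleman weight is made more convex in a thin layer along $\Gamma$. This allows us to cut the solution off inside the layer.

\begin{proposition}\label{obs}
Suppose that $\omega$ has an interior point. There is $C=C(\Omega,\omega)$ such that, for $\alpha\in[1,\infty]$, $0<\tau\le1$, $\varphi_0\in H$ and $\varphi(t)=e^{-tA_\alpha}\varphi_0$,
\[
\|\varphi(\tau)\|_H^2\le e^{C/\tau}\int_0^\tau\!\!\int_\omega\varphi^2\,dx\,dt .
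\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} Choose open balls $\omega_0\Subset\omega_1\Subset\Omega$ with $\omega_1\subset\omega$. By \cite[Lemma 1.1]{FI} there is $\eta\in C^2(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\Gamma$ and $\nabla\eta\ne0$ on $\overline\Omega\setminus\omega_0$. We normalize it by $\eta\le1$. Take parameters $\Lambda\ge2$, $0<\epsilon\le1$ and $\lambda\ge\Lambda/\epsilon$, and put
\[
s(t)=\frac\lambda t+\frac\lambda{\tau-t},\qquad P(t,r)=s\big(e^{\Lambda r}+1-e^{-\epsilon sr}\big),\qquad G=\partial_rP=s\big(\Lambda e^{\Lambda r}+\epsilon se^{-\epsilon sr}\big),
\]
\[
\Phi(x,t)=-Ms(t)+\int_0^{\eta(x)}P(t,r)\,dr,\qquad M=2e^\Lambda+1 .
\]
From now on $P$, $G$ and their derivatives are evaluated at $r=\eta(x)$. We have $s\ge4\lambda/\tau$, $|\dot s|\le s^2/\lambda$ and $|\ddot s|\le2s^3/\lambda^2$. Direct computation gives
\begin{equation}\label{weights}
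\begin{gathered}
s\le P\le 2G/\Lambda,\qquad G\le2\epsilon P^2,\qquad|\partial_rG|\le\epsilon sG,\qquad -Ms+s\eta\le\Phi\le-s,\\
|\partial_tP|+|\Phi_t|\le C_\Lambda s^2/\lambda,\qquad|\Phi_{tt}|\le C_\Lambda s^3/\lambda .
\end{gathered}
\end{equation}
Let $\chi=\chi_0(s\eta)$, where $0\le\chi_0\le1$ is smooth, vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. Put
\[
w=e^\Phi\chi\varphi,\qquad f=e^\Phi(\partial_t-\Delta)(\chi\varphi),\qquad\mathcal E=G\big(|\nabla w|^2+P^2w^2\big).
\]
The function $w(\cdot,t)$ belongs to $C^2_c(\Omega)$. By interior estimates for the heat equation, the derivatives of $\varphi$ on the support of $\chi$ grow at most like powers of $s$. Since $e^\Phi\le e^{-s}$, the integrations by parts below produce no boundary terms. Double integrals are over $\Omega\times(0,\tau)$ unless a subset of $\Omega$ is indicated.

\textbf{Step 2.} Let $Z=|\nabla\Phi|^2+\Phi_t$, $\varrho=2G|\nabla\eta|^2$ and
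\[
L_1w=-\Delta w-Zw,\qquad L_2w=w_t+2\nabla\Phi\cdot\nabla w+\varrho w .
\]
Then $L_1w+L_2w=f+(\varrho-\Delta\Phi)w$, so that $\iint L_1w\,L_2w\le\iint f^2+\iint(\varrho-\Delta\Phi)^2w^2$. On the other hand, integration by parts gives
\begin{align*}
\iint L_1w\,L_2w=\iint\Big\{&2\Phi''(\nabla w,\nabla w)+(\varrho-\Delta\Phi)(|\nabla w|^2-Zw^2)+w\nabla\varrho\cdot\nabla w\\
&+\big[2\Phi''(\nabla\Phi,\nabla\Phi)+2\nabla\Phi\cdot\nabla\Phi_t+\tfrac12\Phi_{tt}\big]w^2\Big\}.
\end{align*}
Here $\nabla\Phi=P\nabla\eta$, the spatial Hessian is $\Phi''=G\,\nabla\eta\otimes\nabla\eta+P\eta''$, and $\varrho-\Delta\Phi=G|\nabla\eta|^2-P\Delta\eta$. Let $C_0$ denote constants depending only on $\eta$. By (\ref{weights}):
\begin{itemize}
\item the terms containing $P\eta''$ or $P\Delta\eta$ and no time derivative are at most $C_0\Lambda^{-1}\mathcal E$ in modulus;
\item $|w\nabla\varrho\cdot\nabla w|+(\varrho-\Delta\Phi)^2w^2\le C_0\epsilon\,\mathcal E$;
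\item the terms containing a time derivative of $\Phi$ are at most $C_0C_\Lambda\lambda^{-1}\mathcal E$ in modulus.
\end{itemize}
The remaining terms add up to at least $G|\nabla\eta|^2|\nabla w|^2+GP^2|\nabla\eta|^4w^2$. This is nonnegative, and at least $\mathcal E/C_0$ outside $\omega_0$. Fix $\Lambda$ large and $\epsilon$ small. For all large $\lambda$ we obtain, with $C$ independent of $\lambda$,
\begin{equation}\label{carl}
\iint\mathcal E\le C\iint f^2+C\iint_{\omega_0}\mathcal E .
\end{equation}

\textbf{Step 3.} The integral of $\operatorname{div}(v^2\min\{\eta,r\}\nabla\eta)$ over $\Omega$ vanishes. For small $r$ this yields
\begin{equation}\label{layer}
\int_{\{\eta\le r\}}v^2\,dx\le Cr\|v\|_H\|v\|_V\qquad\forall v\in V .
\end{equation}
Define
\[
\mathcal A=\int_0^\tau s^4e^{-2Ms}\|\varphi\|_H^2\,dt,\qquad\mathcal B=\int_0^\tau s^2e^{-2Ms}\|\varphi\|_V^2\,dt .
\]
The function $f$ is supported in $\{s\eta\le1\}$, where $\Phi\le-Ms+2e^\Lambda$. There we have $|f|\le Ce^{-Ms}(s^2|\varphi|+s|\nabla\varphi|)$. By (\ref{layer}) with $r=1/s$,
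\[
\iint f^2\le C\big(\sqrt{\mathcal A\mathcal B}+\mathcal B\big).
\]
The second term of $G$ gives $GP^2e^{2\Phi}\ge\epsilon s^4e^{(2-\epsilon)s\eta}e^{-2Ms}\ge\epsilon s^4e^{-2Ms}$. Using (\ref{layer}) again, we find
\[
\iint\mathcal E\ge\epsilon\mathcal A-C\sqrt{\mathcal A\mathcal B}.
\]
Multiplying (\ref{diss}) by $s^2e^{-2Ms}$ and integrating by parts, we get $\mathcal B\le C\mathcal A/\lambda$. We now fix $\lambda$ so large that (\ref{carl}) implies
\[
\mathcal A\le C\iint_{\omega_0}\mathcal E\le C\iint_{\omega_0}e^{-s}(\varphi^2+|\nabla\varphi|^2)\le C\iint_{\omega_1}\varphi^2 .
\]
The last inequality comes from testing the heat equation with $e^{-s}\xi^2\varphi$, where $\xi\in C_c^\infty(\omega_1)$ equals $1$ on $\omega_0$. Finally, $s\le6\lambda/\tau$ on $(\tau/4,3\tau/4)$ and $\|\varphi(t)\|_H$ is nonincreasing. Hence $\mathcal A\ge e^{-12M\lambda/\tau}\|\varphi(\tau)\|_H^2$.
\end{proof}

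\begin{corollary}\label{null}
Assume (H). There is $C_*>0$ such that, for $\alpha\in[1,\infty]$, $0<\tau\le1$ and $y_0\in H$, some control $c$ satisfies
\[
Y_\alpha(y_0,Bc)(\tau)=0,\qquad\|c\|_{L^2(0,\tau;U)}\le e^{C_*/\tau}\|y_0\|_H .
\]
\end{corollary}

\begin{proof}
If $\omega$ has an interior point, this is the dual form of Proposition \ref{obs}, with $q=0$.

Otherwise we use the classical enlargement of the domain. Choose an open set $O\subset\R^n$ with $\emptyset\ne O\cap\Gamma\subset\sigma\cap\Gamma_2$. Push $\Gamma$ outwards inside $O$ to obtain a $C^2$ domain $\tilde\Omega\supset\Omega$ such that $\tilde\Omega\setminus\overline\Omega\neq\emptyset$ and $\tilde\Omega\setminus\Omega\Subset O$. Then $\Gamma_1\subset\partial\tilde\Omega$. On $\tilde\Omega$ we keep the condition on $\Gamma_1$ and impose zero flux on the rest of the boundary.

Take $c=0$ on $(0,\tau/2)$. The state $y_1$ at time $\tau/2$ satisfies $|y_1|_\alpha\le\tau^{-1/2}\|y_0\|_H$. Extend $y_1$ to $H^1(\tilde\Omega)$ by a fixed bounded operator, which does not change its trace on $\Gamma_1$. By the first case, the extension is steered to $0$ during $(\tau/2,\tau)$ by a source supported in $\tilde\Omega\setminus\overline\Omega$. By (\ref{E2}), the corresponding state $\tilde y$ and its Laplacian are bounded by $e^{C/\tau}\|y_0\|_H$ in $L^2(H^1(\tilde\Omega))$ and $L^2(L^2(\tilde\Omega))$, respectively.

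Let $\chi\in C_c^\infty(O)$ equal $1$ near the closure of $\tilde\Omega\setminus\Omega$. Local regularity for the Neumann problem, which does not involve $\alpha$, gives the same bound for $\tilde y$ in $L^2(H^2)$ near $\operatorname{supp}\chi$. For $v\in V_\alpha$, test the equation of $\tilde y$ with $(1-\chi)v$ extended by zero, and apply Green's formula in $\Omega$ to $\chi v$. This shows that $\tilde y|_\Omega$ is the state for $g=0$ and $q=-\chi\,\partial\tilde y/\partial n|_\Gamma$. This flux is supported in $\sigma$ and has the required norm.
\end{proof}

We turn to the problems $P_{\alpha\kappa}$. The adjoint equation with source $h$ is
\begin{equation}\label{adj}
p(t)\in V_\alpha,\qquad-\langle\dot p,v\rangle+a_\alpha(p,v)=(h,v)_H\quad\forall v\in V_\alpha .
\end{equation}

\begin{lemma}\label{opt}
Assume (H), and let $\alpha\in[1,\infty]$, $\kappa\in[0,\infty]$.
\begin{enumerate}
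\item[i)] $P_{\alpha\kappa}$ has a unique solution. We have $j_{\alpha\kappa}\le C\NN^2$ and
\begin{equation}\label{convex}
J_{\alpha\kappa}(c)\ge j_{\alpha\kappa}+\tfrac12\|c-c_{\alpha\kappa}\|_\UU^2\qquad\forall c\in\UU .
\end{equation}
\item[ii)] If $0<T'<T''\le T$ and $p$ solves (\ref{adj}) on $(0,T'')$, then
\begin{equation}\label{obsadj}
\|p\|_{X(T')}\le C(T',T'')\big(\|B^*p\|_{L^2(0,T'';U)}+\|h\|_{L^2(0,T'';H)}\big).
\end{equation}
\item[iii)] There is a unique $p_{\alpha\kappa}$ which solves (\ref{adj}) with $h=M_0(u_{\alpha\kappa}-z_d)$ on every $(0,T')$, $T'<T$, and satisfies the optimality condition $c_{\alpha\kappa}=-B^*p_{\alpha\kappa}$. For $\kappa<\infty$ it is the solution with $p_{\alpha\kappa}(T)=\kappa(u_{\alpha\kappa}(T)-w_\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Corollary \ref{null} provides a control with $y_\alpha[c](T)=0$ and cost at most $C\NN^2$. The functional is quadratic, with Hessian at least the identity, on $\UU$ or on a nonempty closed affine subspace of $\UU$. The assertions follow.

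(ii) Let $\tau=\min\{1,T''-T'\}$, and let $c$ steer $y(T')=p(T')$ to $y(T'+\tau)=0$ as in Corollary \ref{null}. Then
\[
\|p(T')\|_H^2=\int_{T'}^{T'+\tau}\big[(h,y)_H-(c,B^*p)_U\big]\,dt .
\]
This bounds $\|p(T')\|_H$, and (\ref{E1}) in reversed time gives (\ref{obsadj}).

(iii) Uniqueness follows from (ii). For $\kappa<\infty$ the optimality system is classical \cite{Li}. For $\kappa<\kappa'<\infty$, (\ref{convex}) gives $\frac12\|c_{\alpha\kappa'}-c_{\alpha\kappa}\|_\UU^2\le j_{\alpha\kappa'}-j_{\alpha\kappa}$. Since $j_{\alpha\kappa}$ is nondecreasing and bounded, $c_{\alpha\kappa}$ converges as $\kappa\to\infty$. The limit satisfies the terminal constraint and has cost at most $j_{\alpha\infty}$, so it is $c_{\alpha\infty}$. By (ii), $p_{\alpha\kappa}$ converges in every $X(T')$, and its limit is $p_{\alpha\infty}$.
\end{proof}

\section{Convergence of the Optimal Control Problems when $\alpha\to\infty$}

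We first show that an optimal trajectory can be made to arrive early, at a cost which is linear in the time saved. Let $\tau_0=\min\{1,T/3\}$.

\begin{proposition}\label{early}
Assume (H) and $\NN\le1$. Let $\beta\in[1,\infty]$, $\kappa\in[0,\infty]$, $c=c_{\beta\kappa}$ and $y=y_\beta[c]$. For $0<\tau\le\tau_0$ there is $c^\tau\in\UU$, vanishing on $(T-\tau,T)$, such that
\[
y_\beta[c^\tau](T-\tau)=y(T),\qquad J_{\beta0}(c^\tau)\le J_{\beta0}(c)+C\tau,\qquad\|c^\tau-c\|_\UU^2\le C\tau .
\]
Moreover, the Fourier transform of $c$, extended by zero, satisfies
\begin{equation}\label{quarter}
\int_\R|s|^{1/2}\|\hat c(s)\|_U^2\,ds\le C .
\end{equation}
\end{proposition}

\begin{proof}
Write $A=A_\beta$. Extend $c$ by zero to $\R$, and continue $y$ as a solution on $(0,\infty)$. Put
\[
\theta=\|c\|_{L^2(0,\tau;U)},\qquad D(\tau)=\|y(\cdot+\tau)-y\|_\HH .
\]
By Lemmas \ref{stat} and \ref{opt}, $|y(0)|_\beta$ and $\|c\|_\UU$ are bounded.

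\textbf{Step 1.} Let $\xi=y(0)-y(\tau)=(I-e^{-\tau A})y(0)-\int_0^\tau e^{-(\tau-t)A}Bc(t)\,dt$. The operator $A^{-1/2}B:U\to H$ is bounded uniformly in $\beta$, so
\[
\|A^{-1/2}\xi\|_H\le C(\tau+\sqrt\tau\,\theta).
\]
By the spectral theorem, $\|e^{-\cdot A}\xi\|_{L^2(0,\infty;H)}$ and $\|e^{-\tau_0A}\xi\|_H$ satisfy the same bound. Corollary \ref{null} then gives a control $k$, supported in $[\tau_0,2\tau_0]$, such that $\zeta=Y_\beta(\xi,Bk)$ vanishes for $t\ge2\tau_0$ and
\[
\|k\|_\UU+\|\zeta\|_\HH\le C(\tau+\sqrt\tau\,\theta).
\]
Define $c^\tau=c(\cdot+\tau)+k$ on $(0,T)$. Its state is $y_\beta[c^\tau]=y(\cdot+\tau)+\zeta$. As $T-\tau\ge2\tau_0$, the control vanishes on $(T-\tau,T)$ and the state at $T-\tau$ is $y(T)$.

Since $\|c(\cdot+\tau)\|_\UU^2=\|c\|_\UU^2-\theta^2$, we have
\begin{equation}\label{gain}
J_{\beta0}(c^\tau)-J_{\beta0}(c)\le-\tfrac12\theta^2+C\big(\tau+\sqrt\tau\,\theta+D(\tau)\big)\le-\tfrac14\theta^2+C\big(\tau+D(\tau)\big).
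\end{equation}
The new final state is $e^{-\tau A}y(T)$, so the terminal term of the cost does not increase, whatever $\kappa\in[0,\infty]$ is. By (\ref{convex}),
\begin{equation}\label{shift1}
\|c^\tau-c\|_\UU^2+\theta^2\le C\big(\tau+D(\tau)\big).
\end{equation}
As $\|k\|_\UU^2\le C\tau$, it follows that
\begin{equation}\label{shift2}
\|c(\cdot+\tau)-c\|_{L^2(\R;U)}^2=\theta^2+\|c^\tau-k-c\|_\UU^2\le C\big(\tau+D(\tau)\big).
\end{equation}

\textbf{Step 2.} It remains to prove (\ref{quarter}) and $D(\tau)\le C\tau$. Write $y=e^{-tA}y(0)+z$, with $z=Y_\beta(0,Bc)$ extended by zero to $t<0$. By (\ref{E2}), the first term contributes at most $C\tau$ to $D(\tau)$. The second satisfies $(is+A)\hat z=B\hat c$. Testing with $\hat z$ and using (\ref{trace}), we get
\[
R^2:=|s|\,\|\hat z\|_H^2+|\hat z|_\beta^2\le C\|\hat c\|_U\|\hat z\|_H^{1/2}|\hat z|_\beta^{1/2}\le C\|\hat c\|_U\,|s|^{-1/4}R .
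\]
Therefore
\begin{equation}\label{res}
\|\hat z(s)\|_H\le C|s|^{-3/4}\|\hat c(s)\|_U .
\end{equation}
Since $|e^{is\tau}-1|\le2|s\tau|^{3/4}$, Plancherel's theorem gives $D(\tau)\le C\tau^{3/4}$ for all $\tau\le\tau_0$. Inserting this in (\ref{shift2}), we obtain
\[
\int_0^{\tau_0}\tau^{-3/2}\|c(\cdot+\tau)-c\|_{L^2(\R;U)}^2\,d\tau\le C ,
\]
which, with the bound for $\|c\|_\UU$, is (\ref{quarter}). Now (\ref{res}) and (\ref{quarter}) bound $\dot z$ in $L^2(\R;H)$. Hence $D(\tau)\le C\tau$, and (\ref{gain}) and (\ref{shift1}) give the assertions.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Gamma$ be of class $C^2$, let $\Gamma_1$ be measurable with $|\Gamma_1|>0$, and assume (H). For all $1\le\alpha<\infty$ and $\kappa\in[0,\infty]$ the following estimates hold, with constants independent of $\alpha$, $\kappa$, $v_b$ and $z_d$.

a) The optimal controls and costs satisfy
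\[
\|c_{\alpha\kappa}-c_{\infty\kappa}\|_\UU\le C\varepsilon_\alpha\NN,\qquad|j_{\alpha\kappa}-j_{\infty\kappa}|\le C\varepsilon_\alpha^2\NN^2 .
\]

b) The system states satisfy
\[
\|(u_{\alpha\kappa}-w_\alpha)-(u_{\infty\kappa}-w_\infty)\|_X\le C\varepsilon_\alpha\NN .
\]
In particular $\sup_{0\le\kappa\le\infty}\|u_{\alpha\kappa}-u_{\infty\kappa}\|_X\to0$ as $\alpha\to\infty$.

c) For every $T'<T$ the adjoint states satisfy
\[
\|p_{\alpha\kappa}-p_{\infty\kappa}\|_{X(T')}\le C(T')\varepsilon_\alpha\NN .
\]

d) If $\kappa\le\kappa_0<\infty$, then, even without (H),
\[
\|c_{\alpha\kappa}-c_{\infty\kappa}\|_\UU+\|(u_{\alpha\kappa}-w_\alpha)-(u_{\infty\kappa}-w_\infty)\|_X+\|p_{\alpha\kappa}-p_{\infty\kappa}\|_X\le C(\kappa_0)\delta_\alpha^{1/2}\NN .
\]
\end{theorem}

\begin{proof}
We write $\delta=\delta_\alpha$ and treat the four parts in turn. Note that $\delta^{1/4}\le C\varepsilon_\alpha^2$.

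\textbf{Step 1.} The optimal controls and costs are bounded, so it suffices to prove a) for small $\delta$. Put
\[
\tau=\frac{4C_*}{\log(1/\delta)}\le\tau_0,\qquad\text{so that}\qquad e^{C_*/\tau}=\delta^{-1/4},\qquad\delta^{1/4}\le C\tau,\qquad\tau\le C\varepsilon_\alpha^2 .
\]
Let $(\beta,\gamma)$ be either $(\alpha,\infty)$ or $(\infty,\alpha)$. Put $c=c_{\beta\kappa}$ and $\xi=y_\beta[c](T)$, and let $c^\tau$ be given by Proposition \ref{early}. Applying $c^\tau$ to the system $\gamma$, we obtain from Lemma \ref{comp} iii)
\[
y_\gamma[c^\tau](T-\tau)=\xi+r,\qquad\|r\|_H\le C\delta^{1/2}.
\]
By Corollary \ref{null} there is a control $k$, supported in $[T-\tau,T]$, which steers $r$ to $0$ in the system $\gamma$ and has norm at most $C\delta^{1/4}$. For $\tilde c=c^\tau+k$ we then have
\[
y_\gamma[\tilde c](T)=e^{-\tau A_\gamma}\xi,\qquad\text{hence}\qquad\|y_\gamma[\tilde c](T)\|_H\le\|y_\beta[c](T)\|_H .
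\]
Thus the terminal term of $J_{\gamma\kappa}(\tilde c)$ does not exceed that of $J_{\beta\kappa}(c)$. In particular $\tilde c$ is admissible when $\kappa=\infty$.

By Lemmas \ref{stat} and \ref{comp} and by (\ref{E1}), $\|u_\gamma[\tilde c]-u_\beta[c^\tau]\|_\HH\le C\delta^{1/4}$. Therefore
\[
J_{\gamma0}(\tilde c)\le J_{\beta0}(c^\tau)+C\delta^{1/4}\le J_{\beta0}(c)+C\tau .
\]
Adding the terminal terms, we get
\[
j_{\gamma\kappa}\le J_{\gamma\kappa}(\tilde c)\le j_{\beta\kappa}+C\tau .
\]
This holds for both choices of $(\beta,\gamma)$, so $|j_{\alpha\kappa}-j_{\infty\kappa}|\le C\tau$. Consequently $J_{\gamma\kappa}(\tilde c)-j_{\gamma\kappa}\le C\tau$, and (\ref{convex}) gives $\|\tilde c-c_{\gamma\kappa}\|_\UU^2\le C\tau$. Since also $\|\tilde c-c_{\beta\kappa}\|_\UU^2\le C\tau$, part a) is proved.

\textbf{Step 2.} We have
\[
y_\alpha[c_{\alpha\kappa}]-y_\infty[c_{\infty\kappa}]=Y_\alpha\big(0,B(c_{\alpha\kappa}-c_{\infty\kappa})\big)+\big(y_\alpha[c_{\infty\kappa}]-y_\infty[c_{\infty\kappa}]\big).
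\]
The estimate in b) follows from a), (\ref{E1}) and Lemma \ref{comp} iii). By Lemma \ref{stat} ii) it implies the stated convergence, and also $\|u_{\alpha\kappa}-u_{\infty\kappa}\|_\HH\le C\varepsilon_\alpha$.

\textbf{Step 3.} Fix $T'<T_1<T_2<T$. By (\ref{obsadj}), $p_{\infty\kappa}$ is bounded in $X(T_2)$ uniformly in $\kappa$. So there is $T''\in(T_1,T_2)$ with $p_{\infty\kappa}(T'')\in V_0$ and $\|p_{\infty\kappa}(T'')\|_V\le C$. Let $\tilde p$ solve (\ref{adj}) for the parameter $\alpha$ on $(0,T'')$, with source $M_0(u_{\infty\kappa}-z_d)$ and $\tilde p(T'')=p_{\infty\kappa}(T'')$. Lemma \ref{comp} i), in reversed time, gives
\[
\|\tilde p-p_{\infty\kappa}\|_{X(T'')}\le C\delta .
\]
The difference $p_{\alpha\kappa}-\tilde p$ solves (\ref{adj}) with source $M_0(u_{\alpha\kappa}-u_{\infty\kappa})$, and
\[
B^*(p_{\alpha\kappa}-\tilde p)=c_{\infty\kappa}-c_{\alpha\kappa}+B^*(p_{\infty\kappa}-\tilde p).
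\]
Both have $L^2$ norm at most $C\varepsilon_\alpha$ on $(0,T_1)$. Now (\ref{obsadj}) proves c).

\textbf{Step 4.} Let $\kappa\le\kappa_0$, and allow the constants to depend on $\kappa_0$. The optimal controls exist, and they are bounded because $j_{\alpha\kappa}\le J_{\alpha\kappa}(0)$. We have $J'_{\alpha\kappa}(c)=c+B^*p_\alpha[c]$, where $p_\alpha[c]$ solves (\ref{adj}) with source $M_0(u_\alpha[c]-z_d)$ and final value $\kappa y_\alpha[c](T)$.

Take $c=c_{\infty\kappa}$. By Lemmas \ref{stat} and \ref{comp}, the data of $p_\alpha[c]$ and $p_\infty[c]$ differ by at most $C\delta^{1/2}$ in $\HH\times H$. By Lemma \ref{comp} ii), (\ref{E1}) and (\ref{E2}), $y_\infty[c](T)$ is the sum of an element of $V_0$ of norm at most $C\delta^{-1/2}$ and an element of $H$ of norm at most $C\delta^{1/2}$. Thus Lemma \ref{comp} i) and (\ref{E1}) give $\|p_\alpha[c]-p_\infty[c]\|_X\le C\delta^{1/2}$. As the Hessian of $J_{\alpha\kappa}$ is at least the identity,
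\[
\|c-c_{\alpha\kappa}\|_\UU\le\|J'_{\alpha\kappa}(c)\|_\UU=\|B^*(p_\alpha[c]-p_\infty[c])\|_\UU\le C\delta^{1/2}.
\]
The estimates for the states and the adjoint states follow from (\ref{E1}) as in Step 2.
\end{proof}

\section{Estimations between the Optimal Controls}

\subsection{Estimations with respect to the terminal weight}

The next result shows that the limits $\alpha\to\infty$ and $\kappa\to\infty$ may be taken in either order, or together with no relation between the parameters.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, for $1\le\alpha<\infty$ and $0\le\kappa<\infty$,
\[
\|c_{\alpha\kappa}-c_{\infty\infty}\|_\UU\le C\Big(\varepsilon_\alpha+\frac1{\sqrt{\log(2+\kappa)}}\Big)\NN .
\]
\end{corollary}

\begin{proof}
We may assume that $\kappa$ is large. Let $c=c_{\alpha\kappa}$ and $\tau=4C_*/\log\kappa$. By Lemma \ref{opt} i), $\|y_\alpha[c](T)\|_H\le C\kappa^{-1/2}$. Use $c^\tau$ to reach this state at time $T-\tau$, and then steer it to $0$ with a control of norm at most $C\kappa^{-1/4}$. This gives $j_{\alpha\infty}\le j_{\alpha\kappa}+C\tau$. Since $J_{\alpha\kappa}(c_{\alpha\infty})=j_{\alpha\infty}$, (\ref{convex}) yields $\|c_{\alpha\kappa}-c_{\alpha\infty}\|_\UU^2\le C\tau$. We conclude by Theorem \ref{main} a) with $\kappa=\infty$.
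\end{proof}

\subsection{A lower estimation with respect to $\alpha$}

We consider
\begin{equation}\label{example}
\begin{gathered}
\Omega=(0,1),\qquad\Gamma_1=\{1\},\qquad\Gamma_2=\{0\},\qquad\omega=\emptyset,\qquad\sigma=\Gamma,\\
M_0=0,\qquad M_2=1,\qquad b=0,\qquad v_b(x)=\cos(\pi x/2).
\end{gathered}
\end{equation}
Hypothesis (H) holds. The space $W$ consists of the constants, so $\delta_\alpha=\alpha^{-1/2}$. The flux at $x=1$ acts only weakly for large $\alpha$, and not at all in the limit. Under the exact constraint it nevertheless lowers the cost by an amount of order $1/\log\alpha$.

\begin{theorem}\label{sharp}
For the data (\ref{example}) and any $T>0$ there are $C_1,C_2>0$ such that, for all large $\alpha$,
\[
\frac{C_1}{\log\alpha}\le j_{\infty\infty}-j_{\alpha\infty}\le\frac{C_2}{\log\alpha},\qquad
\frac{C_1}{\sqrt{\log\alpha}}\le\|c_{\alpha\infty}-c_{\infty\infty}\|_\UU\le\frac{C_2}{\sqrt{\log\alpha}} .
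\]
\end{theorem}

\begin{proof}
The upper bounds are contained in Theorem \ref{main} a). For the lower bounds we use the moment method \cite{FR} and factorization in the Hardy space $\mathbb H^2$ of the half-plane $\operatorname{Re}z>0$.

\textbf{Step 1.} The eigenfunctions of $A_\alpha$ are $\phi_k^\alpha=\cos(\mu_k^\alpha x)$, $k\ge0$, with eigenvalues $\lambda_k^\alpha=(\mu_k^\alpha)^2$. Here $\mu_k^\infty=(k+\frac12)\pi$ and
\[
k\pi<\mu_k^\alpha=\mu_k^\infty-\arctan(\mu_k^\alpha/\alpha),\qquad\phi_k^\alpha(1)=(-1)^km(\lambda_k^\alpha),\qquad m(z)=\Big(\frac z{z+\alpha^2}\Big)^{1/2}.
\]
In particular $0\le\lambda_k^\infty-\lambda_k^\alpha\le C(k+1)^2/\alpha$. The function $m$ is holomorphic and bounded by $1$ in the half-plane.

We identify a control $(q_0,q_1)\in L^2(-\infty,T)^2$, acting at $x=0$ and $x=1$, with the pair $F_i(z)=\int_0^\infty e^{-zt}q_i(T-t)\,dt$. We normalize $\mathbb H^2$ so that this map is an isometry. A control supported in $[0,T]$ steers $y_0$ to $0$ if and only if
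\begin{equation}\label{mom}
F_0(\lambda_k^\alpha)+(-1)^km(\lambda_k^\alpha)F_1(\lambda_k^\alpha)=e^{-\lambda_k^\alpha T}(y_0,\phi_k^\alpha)_H\qquad\forall k\ge0 .
\end{equation}
Suppose that a control $c$ on $(-\infty,T)$ satisfies (\ref{mom}). Its part on $(-\infty,0)$ produces at time $0$ a state $y_-$ with $\|y_-\|_H\le C\|c\|_{L^2(-\infty,0)}$. Its part on $(0,T)$ steers $y_0+y_-$ to $0$. By Corollary \ref{null}, there is therefore an admissible control $c^\sharp$ for $P_{\alpha\infty}$ with
\begin{equation}\label{correct}
\|c^\sharp-c\|_{L^2(-\infty,T)}\le C\big(\|y_0-v_b\|_H+\|c\|_{L^2(-\infty,0)}\big).
\end{equation}

\textbf{Step 2.} For $I\subset\mathbb N=\{1,2,\dots\}$ define the Blaschke product
\[
\Pi_I^\alpha(z)=\prod_{k\in I}\frac{\lambda_k^\alpha-z}{\lambda_k^\alpha+z}.
\]
The control $c_{\infty\infty}$ corresponds to a pair $(F,0)$ with $F(\lambda_0^\infty)=\frac12e^{-\lambda_0^\infty T}$ and $F(\lambda_k^\infty)=0$ for $k\ge1$. Hence $F\neq0$ and $F=\Pi_{\mathbb N}^\infty\Psi$, where $\Psi\in\mathbb H^2$ has the same modulus as $F$ on the imaginary axis. Comparing the factors one by one, we find
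\[
|\Pi_I^\alpha(is)-\Pi_I^\infty(is)|\le\frac C\alpha\sum_{k\ge1}\frac{|s|k^2}{k^4+s^2}\le\frac{C|s|^{1/2}}\alpha .
\]
The left side is also at most $2$, so its square is at most $C|s|^{1/2}/\alpha$. By (\ref{quarter}),
\begin{equation}\label{move}
\|(\Pi_I^\alpha-\Pi_I^\infty)\Psi\|_{\mathbb H^2}\le C\alpha^{-1/2}\qquad\text{for every }I\subset\mathbb N .
\end{equation}
The pair $(\Pi^\alpha_{\mathbb N}\Psi,0)$ satisfies (\ref{mom}) with $y_0$ a multiple of $\phi_0^\alpha$. Bounded sets of $\mathbb H^2$ are uniformly Lipschitz near $\lambda_0^\infty$, and point evaluations there are uniformly bounded. So (\ref{move}) implies $\|y_0-v_b\|_H\le C\alpha^{-1/2}$. By (\ref{move}) and (\ref{correct}) there is an admissible control $c'$ for $P_{\alpha\infty}$ with
\begin{equation}\label{cprime}
\|c'-c_{\infty\infty}\|_\UU\le C\alpha^{-1/2}.
\end{equation}

\textbf{Step 3.} We construct a cheaper admissible control by removing some zeros of $F$. Put
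\[
\nu=\lceil2\log\alpha\rceil,\qquad K=\{20i:\nu<i\le2\nu\},\qquad\vartheta=\Pi_K^\infty(\lambda_0^\infty).
\]
Then
\[
0<\vartheta\le\exp\Big(-\sum_{k\in K}\lambda_0^\infty/\lambda_k^\infty\Big)\le\exp\Big(-\frac1{C\nu}\Big).
\]
The function $F/\Pi_K^\infty=\Pi^\infty_{\mathbb N\setminus K}\Psi$ has the same norm as $F$, and it still corresponds to a control supported in $[0,T]$. Indeed, let $f\in L^2(0,T)$ have a Laplace transform vanishing at $\lambda>0$. Multiplying that transform by $(\lambda+z)/(\lambda-z)$ gives the transform of
\[
2\lambda\int_t^Te^{-\lambda(t'-t)}f(t')\,dt'-f(t),\qquad0<t<T .
\]

The equations (\ref{mom}) with $k\in K$ will be restored with the help of the flux at $x=1$. We omit the superscript $\alpha$ in the rest of this step. Let $I_o$ be the set of odd indices, and $I_e$ the set of even indices in $\mathbb N\setminus K$. Define
\[
Q(z)=\Pi_{I_e}(z)\Psi(z)\sum_{k\in K}\frac{\Pi_{I_o}(\lambda_k)}{2m(\lambda_k)}\,\frac{\Pi_{K\setminus\{k\}}(z)}{\Pi_{K\setminus\{k\}}(\lambda_k)},
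\]
\[
F_0=\vartheta\big(\Pi_{\mathbb N\setminus K}\Psi-mQ\big),\qquad F_1=-\vartheta Q .
\]
For this pair the left side of (\ref{mom}) is $\vartheta\big[\Pi_{\mathbb N\setminus K}\Psi-(1+(-1)^k)mQ\big](\lambda_k)$. It vanishes for $k\in I_o$, for $k\in I_e$ and for $k\in K$, that is, for all $k\ge1$.

To estimate $Q$, fix $k=20i\in K$. There are at least $10\nu$ odd indices $j$ between $k$ and $2k$, and for them $\mu_k<\mu_j\le2\mu_k$. Hence
\[
|\Pi_{I_o}(\lambda_k)|\le(3/5)^{10\nu}.
\]
For $j=20i'\in K\setminus\{k\}$ we have
\[
\frac{|\lambda_j-\lambda_k|}{\lambda_j+\lambda_k}\ge\frac{|\mu_j-\mu_k|}{\mu_j+\mu_k}\ge\frac{|i-i'|}{9\nu}.
\]
Since $\prod_{i'\ne i}|i-i'|\ge2^{1-\nu}(\nu-1)!$ and $(\nu-1)!\ge(\nu/e)^{\nu-1}$, it follows that $|\Pi_{K\setminus\{k\}}(\lambda_k)|\ge50^{-\nu}$. Finally, $1/m(\lambda_k)\le2\alpha$ and $50\,(3/5)^{10}<1/3$. Therefore
\[
\|Q\|_{\mathbb H^2}\le C\alpha\,\nu\,3^{-\nu}\le C/\alpha .
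\]

By this bound and (\ref{move}), the pair $(F_0,F_1)$ lies within $C\alpha^{-1/2}$ of $(\vartheta F/\Pi_K^\infty,0)$. The latter corresponds to a control supported in $[0,T]$, of norm $\vartheta\|c_{\infty\infty}\|_\UU$, and its first component takes the value $F(\lambda_0^\infty)$ at $\lambda_0^\infty$. As in Step 2, $(F_0,F_1)$ satisfies (\ref{mom}) with a multiple $y_0$ of $\phi_0^\alpha$ such that $\|y_0-v_b\|_H\le C\alpha^{-1/2}$. Now (\ref{correct}) gives an admissible control of norm at most $\vartheta\|c_{\infty\infty}\|_\UU+C\alpha^{-1/2}$. Hence, for large $\alpha$,
\begin{equation}\label{low}
\|c_{\infty\infty}\|_\UU^2-\|c_{\alpha\infty}\|_\UU^2\ge\frac1{C\log\alpha}.
\end{equation}
This is the lower bound for the costs.

\textbf{Step 4.} The control $c_{\alpha\infty}$ is the element of least norm in an affine space containing $c'$. By (\ref{cprime}) and (\ref{low}),
\[
\|c'-c_{\alpha\infty}\|_\UU^2=\|c'\|_\UU^2-\|c_{\alpha\infty}\|_\UU^2\ge\frac1{C\log\alpha}-C\alpha^{-1/2}.
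\]
One more use of (\ref{cprime}) gives the lower bound for the controls.
\end{proof}

\begin{remark}
Theorem \ref{sharp} shows that both estimates of Theorem \ref{main} a) are optimal in the class of problems considered here. It also shows that the constant in d) cannot stay bounded as $\kappa_0\to\infty$. The example uses a flux on $\Gamma_1$, and we do not know whether the logarithm is necessary when $\sigma\subset\Gamma_2$. We do not claim that the exponent in d) is optimal.
\end{remark}

\end{document}
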